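# Exact sampling from regularised bandit policies at the optimal cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularised policies, such as the softmax, are functions of mean rewards that a learner observes only through noise. An action can nevertheless be drawn from the softmax policy exactly. With $K$ arms and inverse temperature $\lambda$, the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh does so with $O(\lambda^4K^2\log(\lambda K))$ expected pulls. However, the optimal cost has remained unknown. We show that it is $\Theta(K\lambda^2/\log K)$ for $\lambda\ge100\log K$. Our sampler is also optimal up to a constant for each arm of each Bernoulli instance with means in $[1/4,3/4]$. It follows that simple regret $\varepsilon$ costs $\Theta(K\log K/\varepsilon^2)$ under entropy regularisation. We construct another regulariser for which it costs $\Theta(K/\varepsilon^2)$, so exactly truthful best-arm identification is as cheap as the unconstrained problem. Finally, we sample exactly from softmax policies over exponentially many paths or combinatorial actions, with polynomially many pulls.

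## 1 Introduction

Many learning algorithms aim to draw actions from a policy that depends on unknown mean rewards. Maximum entropy tree search, for instance, targets a softmax of action values (Xiao et al., 2019), and fair-exposure bandits aim to show each item in proportion to a function of its mean (Wang et al., 2021). The usual approach is to plug in empirical means, which leaves an error in the law of the action. Some guarantees do not survive this error. In mechanism design, an exactly regularised policy makes truthful reporting optimal, whereas an approximation can reward a lie.

Dughmi et al. (2021) showed that the error can be removed if the number of pulls is allowed to be random. Their exponential Bernoulli race has exactly the softmax law, and it is the main ingredient of their black-box reduction for Bayesian mechanism design. To select an $\varepsilon$-good arm truthfully, it uses $\tilde O(K^2/\varepsilon^4)$ pulls. An unconstrained learner needs only $\Theta(K/\varepsilon^2)$. This leaves two questions open: what does an exact softmax sample cost, and does exact regularisation make best-arm identification harder?

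We answer both questions and extend exact sampling to planning. Our contributions are the following.

- We prove a **lower bound for every arm**. An exact softmax sampler pulls arm $a$ at least of order $\lambda^2/(1+g_a)$ times, where $g_a$ is the absolute log-odds of $a$ under the policy.
- We give a **sampler that matches all these bounds at once**, which determines the minimax cost $\Theta(K\lambda^2/\log K)$.
- We construct a **regulariser whose policy attains the optimal rate of best-arm identification** and can be sampled exactly. Entropy loses a factor $\log K$.
- We reduce **exact sampling of paths and combinatorial actions** with noisy rewards to ten expected calls of a sampler for known rewards.

## 2 Background and related work

### 2.1 Bandits with a final recommendation

There are $K\ge2$ arms. Pulling arm $a$ returns an independent reward in $[0,1]$ with unknown mean $\mu_a$. A *sampler* pulls arms adaptively, stops almost surely and outputs an arm $\hat a$. Let $N_a$ be its number of pulls of arm $a$. Internal randomness and real arithmetic are free.

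Replacing each reward $r$ by a Bernoulli$(r)$ bit preserves the means, so we assume Bernoulli rewards throughout. The *simple regret* is $\mathbb E[\max_a\mu_a-\mu_{\hat a}]$ (Bubeck et al., 2009). Logarithms are natural, and asymptotic notation hides only absolute constants.

### 2.2 Regularised policies

A *policy* maps each $\mu\in[0,1]^K$ to a distribution $\pi(\mu)$ over arms. It is *regularised* if there is a convex function $\Omega$ on the simplex such that, for every $\mu$,
$$\pi(\mu)\in\arg\max_{p}\ \langle p,\mu\rangle-\Omega(p).\tag{1}$$
Negative entropy divided by $\lambda$ gives the softmax policy $\pi_a(\mu)=e^{\lambda\mu_a}/\sum_be^{\lambda\mu_b}$. By (1), its simple regret is at most $(\log K)/\lambda$.

Regularisation is the standard route to truthfulness (Rochet, 1987). In the *multiple-urns problem* of Dughmi et al. (2021), each arm is an urn of outcomes, and an agent reports how much it values each outcome. The mechanism samples from the urns, awards one of them and charges a payment. Suppose that the report induces means $\mu'$ and the true means are $\mu$. If the expected payment is $\Omega(\pi(\mu'))$, the agent's expected utility is $\langle\pi(\mu'),\mu\rangle-\Omega(\pi(\mu'))$. By (1), a truthful report maximises it.

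### 2.3 Prior work in exact sampling

Exact simulation from coins of unknown bias is the subject of Bernoulli factories (Keane and O'Brien, 1994). For the softmax over $K$ arms, the best polynomial bound that we know is the $O(\lambda^4K^2\log(\lambda K))$ of Dughmi et al. (2021), which Cai et al. (2021) also use. For a binary choice, Gonçalves et al. (2017) simulate given odds with two coins, and Stumpf-Fétizon and Gonçalves (2025) multiply many such odds at polynomial cost. Combinatorial factories (Niazadeh et al., 2023; Paes Leme and Niazadeh, 2026) have a different target: a random vertex of a polytope whose mean is the vector of biases.

Bandit and planning methods for regularised policies and values usually allow an approximation error (Xiao et al., 2019; Grill et al., 2019; Pedramfar and Ravanbakhsh, 2026). The closest to ours is that of Chen and Ghahramani (2016), who sample approximately by running a best-arm algorithm on Gumbel-perturbed means. We use their idea in a pilot stage, whose errors affect the cost but not the output law. Table 1 summarises the comparison.

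*Table 1: Worst-case expected number of pulls.*

| Task | Dughmi et al. (2021) | This paper |
|---|---|---|
| Exact softmax, $\lambda\ge100\log K$ | $O(\lambda^4K^2\log(\lambda K))$ | $\Theta(K\lambda^2/\log K)$ |
| Exact softmax with simple regret $\varepsilon$ | $\tilde O(K^2/\varepsilon^4)$ | $\Theta(K\log K/\varepsilon^2)$ |
| Truthful selection with simple regret $\varepsilon$ | $\tilde O(K^2/\varepsilon^4)$ | $\Theta(K/\varepsilon^2)$ |

## 3 The cost of exact sampling in bandits

### 3.1 Notions of exactness and cost

A sampler is **exact** for a policy $\pi$ if $\mathbb P_\mu(\hat a=a)=\pi_a(\mu)$ for all $a$ and all $\mu\in[0,1]^K$. Its **cost** on $\mu$ is $\sum_a\mathbb E_\mu N_a$. An exact softmax sampler cannot have a deterministic budget, because its output probabilities would then be polynomials in $\mu$.

For the softmax policy, write
$$\theta_a=\lambda\mu_a,\qquad z_a=\theta_a-\log\sum_{b\ne a}e^{\theta_b},\qquad g_a=|z_a|.$$
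Then $\pi_a=\ell(z_a)$, where $\ell(z)=1/(1+e^{-z})$. We call $g_a$ the **margin** of arm $a$. It is at most $\lambda+\log K$.

### 3.2 Lower bounds on the cost

**Theorem 1 (Lower bound for every arm).** *Let $\lambda\ge100\log K$ and $\mu\in[1/4,3/4]^K$. On the Bernoulli bandit with means $\mu$, every exact softmax sampler satisfies*
$$\mathbb E_\mu N_a\ \ge\ \frac{\lambda^2}{4096\,(1+g_a)}\qquad\text{for every arm }a.$$

The proof, in Appendix A, moves $\mu_a$ by $O((1+g_a)/\lambda)$ so that $z_a$ changes sign. Exactness forces the output law to move by order $1+g_a$ in relative entropy. Each pull of $a$ supplies only $O((1+g_a)^2/\lambda^2)$.

### 3.3 An algorithm for the softmax policy

Fix a threshold $v\in\mathbb R$. For each arm, toss an independent coin with heads probability $\ell(\theta_a-v)$. Lemma 8 builds these coins from pulls. Then
$$\mathbb P(\text{only }a\text{ shows heads})=\frac{e^{\theta_a-v}}{\prod_b(1+e^{\theta_b-v})}=\pi_a\,q(v),\qquad q(v)=\frac{\sum_be^{\theta_b-v}}{\prod_b(1+e^{\theta_b-v})}.\tag{2}$$
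Conditioning on a single head, as in rejective sampling (Hájek, 1964), thus gives the softmax law for *every* $v$. The difficulty is to find a threshold for which $q(v)$ is bounded below and every coin is cheap, without overspending on any arm during the search.

Our **threshold sampler** repeats independent trials until one produces an output. Each trial consists of a pilot and a vote.

**Pilot.** Draw independent standard Gumbel variables $\xi_a$ and mark all arms active. The *scales* are the powers of two with $1\le s<2\lambda$, taken in decreasing order. At scale $s$:

1. Pull each active arm $n_s=\lceil512\lambda^2/s\rceil$ times. Let $\hat X_{a,s}$ be $\xi_a$ plus $\lambda$ times the average of these rewards. Let $m_s$ be the largest $\hat X_{a,s}$ among active arms.
2. If $s$ is not the first scale and $|m_s-m_{2s}|>s/4$, abandon the trial.
3. Deactivate every arm with $\hat X_{a,s}<m_s-s$.
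4. If only one arm is active, or if $s=1$, end the pilot and return $v=m_s-s/2$.

**Vote.** Using fresh pulls, toss the $K$ coins in (2), including those of inactive arms. If exactly one shows heads, output its arm.

**Theorem 2 (The threshold sampler is optimal for every arm).** *For $\lambda\ge1$, the threshold sampler is exact for the softmax policy. For every $\mu\in[0,1]^K$ and every arm $a$,*
$$\mathbb E_\mu N_a=O\!\left(\frac{\lambda^2}{1+\min\{g_a,\lambda\}}\right).$$
*In particular, $\mathbb E_\mu N_a=O(\lambda^2/(1+g_a))$ if also $\lambda\ge\log K$.*

The proof is in Appendix C. The sample sizes $n_s$ need no factor $\log K$, because after the Gumbel perturbation at most $e^s$ arms lie within $s$ of the leader on average. Summing over arms gives the worst-case cost.

**Corollary 3 (Minimax cost under entropy regularisation).** *For $\lambda\ge100\log K$, the least worst-case cost of an exact softmax sampler is $\Theta(K\lambda^2/\log K)$. For $\varepsilon\le1/300$, if $\lambda$ may be chosen freely subject to simple regret at most $\varepsilon$ on every bandit, the least worst-case cost is $\Theta(K\log K/\varepsilon^2)$.*

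### 3.4 An algorithm with a cheaper regulariser

By Corollary 3, removing the factor $\log K$ requires a different regulariser. Maximising $\mu_a+\zeta_a$ gives a regularised policy when the law of the noise $\zeta$ does not depend on $\mu$ (Lemma 10). The errors of empirical means lack this property. However, Lemma 9 turns fewer than three pulls, on average, into an exact $\mathcal N(\mu_a,1)$ variable.

Fix an integer $n\ge1$, and let $J$ be the least non-negative integer with $2^J\ge\log K$. Consider independent variables
$$U_{a,j}\sim\mathcal N\!\left(\mu_a,\frac1{n2^j}\right)\quad(0\le j\le J),\qquad\text{and set}\quad Y_a=\min_{0\le j\le J}U_{a,j}.$$
Each $U_{a,j}$ is an average of $n2^j$ variables from Lemma 9, and is generated only when needed. The **lazy race** runs as follows.

1. Generate $U_{a,0}$ for every arm. The *index* of an arm is the minimum of its variables generated so far.
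2. Take the arm with the largest index. If all its $J+1$ variables have been generated, output it. Otherwise generate its next variable and repeat this step.

An index is always an upper bound on $Y_a$, so the output is $\arg\max_aY_a$. Li et al. (2025) use a similar link between greedy selection and running minima in ranking and selection. Here it lets us stop sampling an arm early without changing the output law.

**Theorem 4 (A regularised policy at the unconstrained rate).** *The lazy race is an exact sampler for a regularised policy. On every bandit its cost is $O(nK)$, and*
$$\mathbb P\big(\max_a\mu_a-\mu_{\hat a}>t\big)\le5e^{-nt^2/8}\qquad\text{for all }t>0.$$

**Corollary 5 (Truthfulness costs a constant factor).** *For $\varepsilon$ and $\delta$ below an absolute constant, the least worst-case cost of a truthful mechanism for the multiple-urns problem is*

- *$\Theta(K/\varepsilon^2)$, if its simple regret must be at most $\varepsilon$;*
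- *$\Theta(K\varepsilon^{-2}\log(1/\delta))$, if it must select an urn within $\varepsilon$ of the best with probability $1-\delta$.*

The second rate is that of median elimination (Even-Dar et al., 2006), which has no incentive constraint. Theorem 4 is proved in Appendix D, and all corollaries are proved in Appendix F.

**Limitations of the analysis.** We assume bounded rewards and have not optimised constants, which are large in Theorem 2. Theorem 1 covers neither means close to $0$ or $1$ nor $\lambda<100\log K$. In the latter range, the worst-case simple regret of the softmax is bounded away from zero.

## 4 Exact sampling for planning

In planning, an action is a path and its reward is a sum over edges. More generally, let $\mathcal X\subset\mathbb R^K$ be a finite set with known weights $\rho(x)>0$ and Euclidean diameter at most $D$, where $D>0$. Define
$$p_y(x)\propto\rho(x)\,e^{\langle x,y\rangle},\qquad y\in\mathbb R^K.$$
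The coordinates are arms, and the goal is an exact sample from $p_{\lambda\mu}$. A race with one competitor for each $x$ is too expensive, as $|\mathcal X|$ may be exponential in $K$. We assume an *oracle* that samples from $p_y$ for any given $y$. Efficient oracles exist for paths in acyclic graphs and for spanning trees, among others.

Set $\tau=1/(24D^2)$. For points $x_1,x_2,\ldots\in\mathcal X$, let
$$B_k=\Big\langle\sum_{l\le k}(x_l-x_{k+1}),\ \sum_{l\le k+1}(x_l-x_{k+2})\Big\rangle,\qquad W=(1-\tau B_1)(1-\tau B_3).$$
Since $|B_k|\le k(k+1)D^2$, we have $0\le W\le2$. The **corrected plug-in sampler** has three steps.

1. Draw $S$ as the sum of two independent exponential variables with mean $2\tau$.
2. Use Lemma 9 on each arm to generate $Y\sim\mathcal N(\lambda\mu,SI)$.
3. Draw $x_1,\ldots,x_5$ independently from $p_Y$. Output $x_1$ with probability $W/2$, and otherwise repeat this step with the same $Y$.

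**Theorem 6 (Noisy rewards reduce to known rewards).** *The output has exactly the law $p_{\lambda\mu}$. In expectation, the sampler calls the oracle ten times and pulls each arm at most $3+36\lambda^2D^2$ times.*

The random variance $S$ makes the effect of the noise invertible by a differential operator. The four extra draws apply that operator without computing a partition function. Appendix E gives the details.

Now consider a known acyclic graph with $K$ edges, each with a noisy reward. Suppose that every path from the root to a terminal node has at most $H$ edges.

**Corollary 7 (Exact maximum entropy planning).** *A trajectory of the optimal entropy-regularised policy can be sampled exactly at cost at most $K(3+72\lambda^2H)$. On the graph formed by $M\ge2$ edge-disjoint paths of length $H$ that meet only at the root, every exact sampler has worst-case cost $\Omega(K\lambda^2H/\log M)$, provided that $\lambda H\ge100\log M$.*

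## 5 Conclusion

We have determined the cost of an exact softmax sample from bandit feedback, both arm by arm and in the worst case. The choice of regulariser matters. Entropy makes best-arm identification more expensive by a factor $\log K$, while a perturbation by a minimum of Gaussians costs only a constant factor. Exact sampling also remains polynomial over paths and combinatorial actions. The optimal dependence on states, actions and temperature under unknown stochastic transitions is not addressed here.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.
- S. Bubeck, R. Munos, G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.
- Y. Cai, A. Oikonomou, G. Velegkas, M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021.
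- Y. Chen, Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. *ICML*, 2016.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM*, 2021.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- F. Gonçalves, K. Łatuszyński, G. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. *Brazilian Journal of Probability and Statistics*, 2017.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 1964.
- J. Hofbauer, W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.
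- H. Hong, E. Tamer. A simple estimator for nonlinear error in variable models. *Journal of Econometrics*, 2003.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- Z. Li, W. Fan, L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science*, 2025.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. *Bernoulli*, 2023.
- R. Paes Leme, R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
- M. Pedramfar, S. Ravanbakhsh. Multi-armed sampling problem and the end of exploration. *AISTATS*, 2026.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.
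- T. Stumpf-Fétizon, F. Gonçalves. Scalable Bernoulli factories for Bayesian inference with intractable likelihoods. arXiv preprint, 2025.
- L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.
- C. Xiao, R. Huang, J. Mei, D. Schuurmans, M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.

## A Proof of the lower bound

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. We use Lemma 1 of Kaufmann et al. (2016). For Bernoulli bandits $\mu,\mu'\in(0,1)^K$, a sampler that stops almost surely, and an event $E$ determined by the time it stops,
$$\sum_b\mathbb E_\mu[N_b]\,\mathrm{kl}(\mu_b,\mu_b')\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big).\tag{3}$$

*Proof of Theorem 1.* Fix $a$ and put
$$g=g_a,\qquad h=4+g/16,\qquad \nu=\lambda^{-1}\log\sum_{b\ne a}e^{\theta_b}.$$
The assumptions give $\nu\in[0.25,0.76]$, $g=\lambda|\mu_a-\nu|\le0.51\lambda$ and $\lambda>69$. Hence $h/\lambda<0.09$.

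Let $\mu'$ agree with $\mu$ outside arm $a$. Set $\mu'_a=\nu+h/\lambda$ if $z_a\le0$, and $\mu'_a=\nu-h/\lambda$ otherwise. Then $\mu_a'\in[0.16,0.85]$ and $|\mu_a-\mu_a'|=(g+h)/\lambda\le4(1+g)/\lambda$. Therefore
$$\mathrm{kl}(\mu_a,\mu'_a)\le\frac{(\mu_a-\mu_a')^2}{\mu_a'(1-\mu_a')}\le\frac{128(1+g)^2}{\lambda^2}.$$

Take $E=\{\hat a=a\}$. By exactness, its probabilities under $\mu$ and $\mu'$ are $\ell(z_a)$ and $\ell(\pm h)$, and $1/2$ lies between them. Since $\mathrm{kl}(\cdot,q)$ is convex and minimal at $q$, the right side of (3) is at least
$$\mathrm{kl}\big(\tfrac12,\ell(h)\big)=\log\cosh(h/2)\ge h/2-\log2\ge(1+g)/32.$$
Substituting both bounds into (3) proves the theorem. ∎

## B Supporting lemmas

We repeatedly use Wald's accounting rule. If a subroutine uses fresh randomness and the decision to call it is made beforehand, its expected contribution is its expected cost times the probability of the call.

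We also use the standard Poisson coin (Beskos et al., 2006). For $\beta\ge0$ and $i\in\{0,1\}$, $\mathrm{Test}(\beta,i)$ pulls arm $a$ a Poisson$(\beta)$ number of times and passes if all rewards equal $i$. Its expected cost is $\beta$. It passes with probability $e^{-\beta(1-\mu_a)}$ if $i=1$, and $e^{-\beta\mu_a}$ if $i=0$.

**Lemma 8 (Logistic coins).** *Let $\lambda\ge1$ and $v\in\mathbb R$, and write $z=\theta_a-v$. A coin with heads probability $\ell(z)$ can be tossed with at most $33\big(\lambda+\lambda^2/(1+|z|)\big)$ expected pulls of arm $a$.*

*Proof.* Let $k=\lceil\lambda\rceil$ and $c=e^{(\lambda-v)/k}$. We first generate a step in $\{-1,+1\}$ by the two-coin method of Gonçalves et al. (2017). With probability $1/(1+c)$, return $-1$. Otherwise run $\mathrm{Test}(\lambda/k,1)$, return $+1$ if it passes, and start again if it fails.

The odds of $+1$ against $-1$ are $ce^{-\lambda(1-\mu_a)/k}=e^{z/k}$. An attempt returns with probability at least $1/e$ and uses at most one pull on average. So a step costs at most $e$.

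Run a walk with independent such steps from $0$ until it hits $\pm k$, and report heads at $+k$. By the gambler's ruin formulas, the odds of heads are $e^z$. The expected number of steps is $k^2$ if $z=0$. Otherwise it is
$$k\,\frac{\tanh(|z|/2)}{\tanh(|z|/(2k))}\le k+2k^2\,\frac{\tanh(|z|/2)}{|z|}\le k+\frac{3k^2}{1+|z|},$$
where we used $\coth u\le1+1/u$ and $\tanh u\le\min\{u,1\}$. Multiply by $e$ and use $k\le2\lambda$. ∎

**Lemma 9 (Exact Gaussian rewards).** *A $\mathcal N(\mu_a,1)$ variable can be generated with fewer than $3$ expected pulls of arm $a$. For any $\sigma>0$, a $\mathcal N(\mu_a,\sigma^2)$ variable needs at most $3\lceil\sigma^{-2}\rceil$.*

*Proof.* Let $\varphi$ be the standard normal density, $y_+=\max\{y,0\}$ and $A=\int\varphi(y)e^{y_+}dy$. Draw $y$ from the density $\varphi(y)e^{y_+}/A$. Accept it if $\mathrm{Test}(|y|,\mathbf 1\{y>0\})$ passes, and otherwise start again.

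For either sign of $y$, the test passes with probability $e^{\mu_ay-y_+}$. The sub-probability density of proposing and accepting $y$ is therefore
$$A^{-1}\varphi(y)e^{\mu_ay}=A^{-1}e^{\mu_a^2/2}\varphi(y-\mu_a).$$
So the output is $\mathcal N(\mu_a,1)$, and each attempt succeeds with probability at least $1/A$. With $G$ standard normal, the expected number of pulls is at most
$$\int|y|\varphi(y)e^{y_+}dy=\varphi(0)+\sqrt e\,\mathbb E(G+1)_+\le\varphi(0)+\sqrt e\,(1+\varphi(0))<3.$$
For variance $\sigma^2$, average $k=\lceil\sigma^{-2}\rceil$ copies and add independent $\mathcal N(0,\sigma^2-1/k)$ noise. ∎

The next lemma is standard (Hofbauer and Sandholm, 2002; Abernethy et al., 2014).

**Lemma 10 (Perturbed leaders are regularised).** *Let $\zeta\in\mathbb R^K$ be integrable, with a density that does not depend on $\mu$. Let $\pi(\mu)$ be the law of $\hat a=\arg\max_a(\mu_a+\zeta_a)$, and let $\Phi(\mu)=\mathbb E\max_a(\mu_a+\zeta_a)$. Then (1) holds for a convex $\Omega$ with $\Omega(\pi(\mu))=\langle\pi(\mu),\mu\rangle-\Phi(\mu)$.*

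*Proof.* Let $\Omega(p)=\sup_{u\in\mathbb R^K}\{\langle p,u\rangle-\Phi(u)\}$. For every $u$,
$$\Phi(u)\ge\mathbb E[u_{\hat a}+\zeta_{\hat a}]=\Phi(\mu)+\langle\pi(\mu),u-\mu\rangle.$$
So for $p=\pi(\mu)$ the supremum is attained at $u=\mu$, which gives the stated identity. Every $p$ satisfies $\langle p,\mu\rangle-\Omega(p)\le\Phi(\mu)$, and (1) follows. ∎

## C Proof of Theorem 2

Consider one trial. For the analysis, draw the estimates $\hat X_{b,s}$ in advance for all arms and scales. Define
$$X_b=\theta_b+\xi_b,\qquad X^*=\max_bX_b,\qquad d_b=X^*-X_b.$$
The almost surely unique arm with $d_b=0$ is the *leader*.

**Concentration.** For any set $I$ of arms, $\max_{b\in I}X_b-\log\sum_{b\in I}e^{\theta_b}$ is standard Gumbel. The difference of two independent standard Gumbel variables is standard logistic. Hence
$$X_b-\max_{b'\ne b}X_{b'}=z_b+L_b,\tag{4}$$
where $L_b$ is standard logistic. For $u\ge0$ this gives $\mathbb P(d_b\le u)=\ell(z_b+u)\le e^u\pi_b$, and so
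$$\mathbb E\sum_be^{-2d_b}=\sum_b\int_0^\infty2e^{-2u}\,\mathbb P(d_b\le u)\,du\le2.$$

Let $\mathcal G_s$ be the event that $|\hat X_{b,s}-X_b|\le(s+d_b)/16$ for all $b$. Given $\xi$, Hoeffding's inequality bounds the probability that arm $b$ violates this by
$$2\exp\big(-4(s+d_b)^2/s\big)\le2e^{-4s-2d_b}.$$
Thus $\mathbb P(\mathcal G_s^c)\le4e^{-4s}$. For every scale $s_0$, the event $\mathcal G_{\ge s_0}=\bigcap_{s\ge s_0}\mathcal G_s$ therefore satisfies
$$\mathbb P(\mathcal G_{\ge s_0}^c)\le5e^{-4s_0}.\tag{5}$$

**Lemma 11 (Behaviour of the pilot).** *On $\mathcal G_{\ge s_0}$, the following hold at each scale $s\ge s_0$ that the pilot reaches.*

1. *We have $|m_s-X^*|\le s/16$, the trial is not abandoned, and the leader stays active.*
2. *Every active arm with $d_b\ge2s$ is deactivated.*
3. *If $b$ is deactivated at scale $s$ and the pilot eventually returns $v$, then $v-X_b\ge s/4$.*

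*Proof.* On $\mathcal G_s$, every arm satisfies
$$X^*-\frac{17d_b+s}{16}\le\hat X_{b,s}\le X^*-\frac{15d_b-s}{16}.\tag{6}$$
We argue by downward induction on $s$. The leader is active when scale $s$ begins, so (6) gives $|m_s-X^*|\le s/16$. After the first scale it follows that $|m_s-m_{2s}|\le3s/16$, so the trial continues. The leader's estimate is at least $m_s-s/8$, so it stays active. This proves part 1.

If $d_b\ge2s$, then $\hat X_{b,s}\le X^*-29s/16<m_s-s$. This proves part 2.

If $b$ is deactivated, then $\hat X_{b,s}<X^*-15s/16$, and (6) gives $d_b>14s/17$. Suppose the pilot returns at scale $s'\le s$. It has passed the check in step 2 at all scales from $s/2$ down to $s'$, so $|m_{s'}-m_s|\le(s-s')/4$. This requires no concentration below $s_0$. Hence
$$v=m_{s'}-s'/2\ge m_s-s/2\ge X^*-9s/16.$$
Therefore $v-X_b\ge(14/17-9/16)s\ge s/4$. ∎

**A trial succeeds with constant probability.** Let $X^{**}$ be the second largest $X_b$. On $\mathcal G_{\ge1}$, Lemma 11 shows that the pilot returns some $v\le X^*$. If all arms but the leader have been deactivated, then $v\ge X^{**}$ by part 3. Otherwise the last scale is $1$, and $v\ge X^*-9/16$. In both cases,
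$$X^{**}-1\le v\le X^*.$$

Sort the arms so that $\theta_1\ge\theta_2\ge\cdots$, and put $Z=\sum_be^{\theta_b}$ and $Z'=Z-e^{\theta_1}$. The odd-numbered arms and the even-numbered arms each have total weight $\sum e^{\theta_b}$ at least $Z'/2$. Also, $X^{**}$ is at least the smaller of the two group maxima. The Gumbel tails give
$$\mathbb P\big(X^{**}<\log(Z'/2)-1\big)\le2e^{-e},\qquad\mathbb P\big(X^*>\log Z+2\big)\le e^{-2}.$$
By (5), with probability at least $1-5e^{-4}-2e^{-e}-e^{-2}>1/2$, the pilot returns $v\in[\log(Z'/2)-2,\ \log Z+2]$. For such $v$,
$$q(v)\ge\frac{Ze^{-v}}{1+Ze^{-v}}\exp(-Z'e^{-v})\ge\ell(-2)\exp(-2e^2).$$
So the success probability $p$ of a trial is bounded below by an absolute constant.

**Exactness.** Averaging (2) over the pilot shows that a trial outputs $a$ with probability $p\,\pi_a$. Trials are independent and identically distributed, so the first output has law $\pi$.

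**Cost of a trial.** Fix $a$ and let $g=\min\{g_a,\lambda\}$. Since $n_s\le514\lambda^2/s$, the pilot pulls $a$ at most $1028\lambda^2/s_0$ times at scales $s\ge s_0$. Take $s_0=1$ and add the bound of Lemma 8 for the vote. Conditionally on any outcome of the pilot, the trial then pulls $a$ at most $O(\lambda^2)$ times in expectation. This is enough when $g<8$.

Suppose $g\ge8$, and let $s_0$ be the scale in $(g/8,g/4]$. Define
$$\mathcal E=\mathcal G_{\ge s_0}\cap\{|L_a|\le g/2\}\cap\{|\xi_a|\le s_0/8\}.$$
By (5) and the logistic and Gumbel tails,
$$\mathbb P(\mathcal E^c)\le5e^{-4s_0}+2e^{-g/2}+2e^{-s_0/8}\le9e^{-g/64}.$$
On $\mathcal E$, equation (4) gives $|X_a-\max_{b\ne a}X_b|\ge g/2\ge2s_0$. There are two cases.

- *Arm $a$ is not the leader.* Then $d_a\ge2s_0$. Either the pilot returns above scale $s_0$ with only the leader active, or it reaches $s_0$ and part 2 of Lemma 11 applies. Either way, $a$ is deactivated at a scale at least $s_0$. By part 3, any returned threshold satisfies $v-X_a\ge s_0/4$.
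- *Arm $a$ is the leader.* Every other arm has $d_b\ge2s_0$, so the pilot returns at a scale $s\ge s_0$. By part 1, $X_a-v\ge7s/16\ge s_0/4$.

On $\mathcal E$, the pilot therefore does not pull $a$ below scale $s_0$, and any returned threshold satisfies $|\theta_a-v|\ge s_0/8$. By Lemma 8 and $s_0\le\lambda$, the pilot and the vote together pull $a$ at most $O(\lambda^2/s_0)$ times in expectation. The expected number of pulls of $a$ in one trial is thus
$$O\big(\lambda^2/g+\lambda^2e^{-g/64}\big)=O\big(\lambda^2/(1+g)\big).$$
Repeating trials multiplies this by $1/p=O(1)$. Finally, if $\lambda\ge\log K$ then $g_a\le2\lambda$, so $g\ge g_a/2$. ∎

## D Proof of Theorem 4

For the analysis, draw all the $U_{a,j}$ in advance, and let $\sigma=n^{-1/2}$. Then $Y_a=\mu_a+\zeta_a$, where
$$\zeta_a=\sigma\min_{0\le j\le J}2^{-j/2}G_{a,j}$$
and the $G_{a,j}$ are independent standard normal variables.

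**The policy is regularised.** When the race stops, $Y_{\hat a}$ equals the index of $\hat a$. This is at least every other index, and hence at least every other $Y_b$. So $\hat a=\arg\max_aY_a$ almost surely, and Lemma 10 applies.

**Accuracy.** Let $a^*$ be a best arm. Since $Y_{\hat a}\ge Y_{a^*}$, we have $\mu_{a^*}-\mu_{\hat a}\le\max_a\zeta_a-\zeta_{a^*}$. For $u\ge\sqrt2$,
$$\mathbb P(\zeta_{a^*}<-\sigma u)\le\sum_{j\ge0}e^{-2^ju^2/2}\le2e^{-u^2/2},$$
$$\mathbb P\big(\max_a\zeta_a>\sigma u\big)\le Ke^{-2^Ju^2/2}\le e^{-2^J(u^2/2-1)}\le e^{1-u^2/2}.$$
Hence $\mathbb P(\mu_{a^*}-\mu_{\hat a}>2\sigma u)\le5e^{-u^2/2}$. This bound exceeds $1$ when $u<\sqrt2$, so it holds for all $u>0$. Take $t=2\sigma u$.

**Cost.** We count unit-variance Gaussians, each of which costs fewer than three pulls on average. Let $T_a=\max_{b\ne a}Y_b$, which is independent of the variables of arm $a$. For $j\ge1$, the race generates $U_{a,j}$ only when $a$ has the largest index. This requires $U_{a,j-1}\ge T_a$.

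Call $a$ *close* if $T_a<\mu_a+\sigma/4$. Given a value of $T_a$ for which $a$ is not close, the event $U_{a,j-1}\ge T_a$ has probability at most $e^{-2^j/64}$. The expected number of Gaussians spent on arms that are not close is therefore at most
$$nK\Big(1+\sum_{j\ge1}2^je^{-2^j/64}\Big)=O(nK).$$

It remains to show that few arms are close. For $u\ge0$ and $G$ standard normal, the Cauchy–Schwarz inequality gives
$$\tfrac12=\mathbb E\big[\mathbf 1\{G>u\}e^{uG-u^2/2}\big]\le\big(\mathbb P(G>u)\,e^{u^2}\big)^{1/2}.$$
So $\mathbb P(G>u)\ge e^{-u^2}/4$. Since $2^{J+1}\le4\log K$,
$$p_0:=\mathbb P(\zeta_a>\sigma/4)\ge\prod_{j=0}^J\frac{e^{-2^j/16}}4\ge\frac{K^{-1/4}}{(4\log K)^2}.$$
If $a$ is close and $\zeta_a>\sigma/4$, then $a$ wins. These two events are independent and there is only one winner, so $\sum_a\mathbb P(a\text{ is close})\le1/p_0$. No arm uses more than $n2^{J+1}\le4n\log K$ Gaussians. Close arms therefore use at most $nK^{1/4}(4\log K)^3=O(nK)$ in expectation. ∎

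## E Proof of Theorem 6

Let $\theta=\lambda\mu$, and let $\Delta$ be the Laplacian in $y$.

**Inverting the noise.** We use a multivariate form of the deconvolution identity for Laplace noise (see Hong and Tamer, 2003). Let $F$ be smooth and bounded, with bounded derivatives of every order. For $G\sim\mathcal N(0,I)$, put $u(s)=\mathbb EF(\theta+\sqrt sG)$. The heat equation gives $u'(s)=\frac12\mathbb E\Delta F(\theta+\sqrt sG)$. If $S_1$ is an independent exponential variable with mean $2\tau$, integration by parts yields
$$\mathbb E\big[(1-\tau\Delta)F(\theta+\sqrt{S_1}G)\big]=\mathbb E\big[u(S_1)-2\tau u'(S_1)\big]=u(0)=F(\theta).$$
This holds at every point of $\mathbb R^K$. The vector $Y-\theta$ has the law of a sum of two independent copies of $\sqrt{S_1}G$. Applying the identity twice gives
$$\mathbb E\big[(1-\tau\Delta)^2F(Y)\big]=F(\theta).\tag{7}$$

**Applying the operator by sampling.** Write $\mathbb E_y$ for expectation over independent draws $x_1,x_2,\ldots$ from $p_y$. We have $\partial_i\log p_y(x)=x^{(i)}-\mathbb E_yx_1^{(i)}$. So for any function $f$ of the first $k$ draws,
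$$\partial_i\,\mathbb E_y[f]=\mathbb E_y\Big[f\sum_{l\le k}\big(x_l^{(i)}-x_{k+1}^{(i)}\big)\Big].$$
Since $\mathcal X$ is finite, iterating this formula shows that every derivative of $\mathbb E_y[f]$ is bounded. The new integrand depends on $k+1$ draws. Differentiating again and summing over $i$ gives $\Delta\mathbb E_y[f]=\mathbb E_y[fB_k]$.

Apply this with $k=1$ to $f(x_1)$, and then with $k=3$ to $f(x_1)(1-\tau B_1)$. We obtain
$$(1-\tau\Delta)^2\,\mathbb E_y[f(x_1)]=\mathbb E_y[f(x_1)W].\tag{8}$$
Taking $f=1$ gives $\mathbb E_yW=1$ for all $y$. Each repetition of step 3 thus succeeds with probability exactly $1/2$, and the expected number of oracle calls is ten.

By (8), given $Y=y$, the output equals $x$ with probability $(1-\tau\Delta)^2p_y(x)$. By (7), its unconditional probability is $p_\theta(x)$.

**Cost.** Given $S$, step 2 needs one $\mathcal N(\mu_a,S/\lambda^2)$ variable per arm. By Lemma 9, this costs at most $3(1+\lambda^2/S)$ pulls. The variable $S$ is Gamma with shape $2$ and scale $2\tau$, so $\mathbb E[1/S]=1/(2\tau)=12D^2$. ∎

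## F Proofs of the corollaries

### F.1 Proof of Corollary 3

At most $2\sqrt K$ arms have $\pi_a>1/(2\sqrt K)$, and all the others have $g_a\ge\frac12\log K$. Hence
$$\sum_a\frac1{1+g_a}\le2\sqrt K+\frac{2K}{\log K}=O\Big(\frac K{\log K}\Big),$$
and Theorem 2 gives the upper bound. When all means equal $1/2$, we have $1+g_a=1+\log(K-1)\le2\log K$. Theorem 1 then gives the matching lower bound.

The choice $\lambda=(\log K)/\varepsilon$ has simple regret at most $\varepsilon$ and cost $O(K\log K/\varepsilon^2)$. Conversely, let one arm have mean $t=\min\{1,(\log K)/\lambda\}$ and let all others have mean $0$. The softmax selects the best arm with probability at most $K/(2K-1)\le2/3$, so its simple regret is at least $t/3$. Regret at most $\varepsilon\le1/300$ therefore forces $\lambda\ge(\log K)/(3\varepsilon)\ge100\log K$, and the first part applies. ∎

### F.2 Proof of Corollary 5

Run the lazy race on the reported values, whose means are $\mu'$. Draw one more reward $r$ from the selected urn and charge $r-Y_{\hat a}$. By Lemma 10, the expected payment is
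$$\langle\pi(\mu'),\mu'\rangle-\Phi(\mu')=\Omega(\pi(\mu')).$$
The mechanism is therefore truthful, as shown in Section 2.2.

Integrating the tail bound of Theorem 4 shows that the simple regret is at most $5\sqrt{2\pi/n}<13/\sqrt n$. The two upper bounds follow with $n=\lceil169/\varepsilon^2\rceil$ and $n=\lceil8\varepsilon^{-2}\log(5/\delta)\rceil$.

For the lower bounds, we use Theorem 1 of Mannor and Tsitsiklis (2004). For $\varepsilon$ and $\delta$ below absolute constants, any algorithm that finds an $\varepsilon$-good arm with probability $1-\delta$ on every Bernoulli bandit has cost $\Omega(K\varepsilon^{-2}\log(1/\delta))$ on one of them. This is the second lower bound. By Markov's inequality, simple regret $\varepsilon$ gives an $(\varepsilon/\delta)$-good arm with probability $1-\delta$. Fixing a small constant $\delta$ gives the first. ∎

### F.3 Proof of Corollary 7

The optimal entropy-regularised value is $V=0$ at terminal nodes. At any other node $w$ it is
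$$V(w)=\lambda^{-1}\log\sum_{a:\,w\to w'}e^{\lambda(\mu_a+V(w'))}.$$
The optimal policy takes the edge $a:w\to w'$ with probability $e^{\lambda(\mu_a+V(w')-V(w))}$. These factors telescope along a path. The trajectory therefore has law $p_{\lambda\mu}$, where $\mathcal X$ is the set of edge-indicator vectors of paths and $\rho=1$. The same recursion with $y$ in place of $\lambda\mu$ implements the oracle. Theorem 6 with $D^2=2H$ gives the upper bound.

For the lower bound, take a bandit with $M$ arms, and simulate every edge of the $b$-th path by pulling arm $b$. An exact path sampler becomes an exact softmax sampler with inverse temperature $\lambda H$ and the same cost. By Corollary 3 and $K=MH$, its worst-case cost is
$$\Omega\big(M\lambda^2H^2/\log M\big)=\Omega\big(K\lambda^2H/\log M\big).\qquad∎$$
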